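\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\x{{\bm{x}}}
\def\y{{\bm{y}}}
\def\z{{\bm{z}}}
\def\e{{\bm{e}}}
\def\n{{\bm{n}}}
\def\w{{\bm{w}}}
\def\sbm{{\bm{s}}}
\def\ubm{{\bm{u}}}
\def\vbm{{\bm{v}}}
\def\bbm{{\bm{b}}}
\def\dbm{{\bm{d}}}
\def\xib{{\bm{\xi}}}
\def\A{{\bm{A}}}
\def\I{{\bm{I}}}
\def\Pbm{{\bm{P}}}
\def\xhat{{\widehat{\bm{x}}}}
\def\xtil{{\widetilde{\bm{x}}}}
\def\D{{\mathsf{D}}}
\def\T{{\mathsf{T}}}
\def\KL{{\mathsf{KL}}}
\def\prox{{\mathsf{prox}}}
\def\ebar{{\bar{\varepsilon}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\title{A Two-Thirds Law for PnP-ADMM with Nonexpansive Denoisers}
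\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The classical convergence theory of plug-and-play ADMM (PnP-ADMM) asks for a firmly nonexpansive denoiser, whereas better images are often obtained with expansive denoisers trained for minimum mean squared error (MMSE). This paper determines how much accuracy the constraint can cost in a linear inverse problem. For every prior supported in a ball of radius $R$, every measurement operator, and every noise level, we construct a firmly nonexpansive denoiser with which PnP-ADMM attains error $R^{1/3}\ebar^{2/3}$ up to a logarithmic factor, where $\ebar$ is the Bayes error averaged over attenuations of the signal. The exponent $2/3$ is optimal. It cannot be improved on deblurring problems where PnP-ADMM with the MMSE denoiser converges globally with error of the order of the noise. If one firmly nonexpansive denoiser has to serve two blurs at the same step-size, the exponent drops to zero, while one MMSE denoiser solves both problems.
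\end{abstract}

\section{Introduction}

Many imaging systems observe an image $\x\in\R^n$ only through measurements
$$\y=\A\x+\e,$$
with a known operator $\A\in\R^{m\times n}$ and noise $\e\in\R^m$. Plug-and-play (PnP) methods estimate $\x$ by combining a data-fidelity term $g$ with a denoiser $\D$ that represents the prior~\cite{Venkat,Review}. Given a step-size $\gamma>0$, PnP-ADMM repeats the updates
\begin{subequations}\label{Eq:ADMM}
\begin{align}
&\x^k\leftarrow\prox_{\gamma g}(\z^{k-1}-\sbm^{k-1})\\
&\z^k\leftarrow\D(\x^k+\sbm^{k-1})\\
&\sbm^k\leftarrow\sbm^{k-1}+\x^k-\z^k,
\end{align}
\end{subequations}
where $\prox_{\gamma g}(\z)$ minimizes $\frac12\|\cdot-\z\|^2+\gamma g$. For $g(\x)=\frac12\|\y-\A\x\|^2$, a fixed point has $\x^k=\z^k=\xhat$ with
\begin{equation}\label{Eq:Fix}
\xhat=\D\big(\xhat+\gamma\A^\T(\y-\A\xhat)\big).
\end{equation}
PnP-ISTA and PnP-FISTA have the same fixed points.

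\medskip\noindent
Monotone operator theory guarantees that~\eqref{Eq:ADMM} converges, whenever a fixed point exists, if $\D$ is \emph{firmly nonexpansive}~\cite{Sreehari,Sun}:
\begin{equation}\label{Eq:Firm}
\|\D(\ubm)-\D(\ubm')\|^2\le\ip{\ubm-\ubm'}{\D(\ubm)-\D(\ubm')}\quad\text{for all }\ubm,\ubm'.
\end{equation}
This class contains the proximal operators of all convex regularizers, and much effort goes into training networks under this and related constraints~\cite{Pesquet,Sinha,Shukla}. The MMSE denoiser $\D_\sigma(\ubm)=\E[\x\,|\,\x+\n=\ubm]$, with $\n\sim\mathcal N(\bm 0,\sigma^2\I)$, generally lies outside the class. Park, Shoushtari, Gan, and Kamilov~\cite{Park} used its proximal representation~\cite{Gribonval} to give conditions under which PnP-ADMM still converges (see also~\cite{Hurault,Pritchard}). They motivated their analysis with a deblurring experiment in which an expansive network outperforms a nonexpansive one by about $1.7$ dB. Such an experiment cannot tell whether the loss is caused by the architecture or by nonexpansiveness itself, nor how large it can become.

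\medskip\noindent
Existing theory addresses this question only in special settings. Recovery guarantees for PnP assume that $\A$ is well conditioned on a set associated with the denoiser~\cite{Liu,Leong,Wolf}, and they do not compare the error with that of the Bayes estimator. Celentano and Montanari~\cite{Celentano} quantify the gap between convex penalties and the Bayes estimator for Gaussian matrices and priors with independent coordinates. Zhang, Wainwright, and Jordan~\cite{Zhang} prove a polynomial gap in sparse prediction for coordinate-separable penalties. To our knowledge, no earlier result bounds the reconstruction error of the best firmly nonexpansive PnP method in terms of Bayes errors for an arbitrary prior and an arbitrary operator.

\medskip\noindent
We give such a bound and show that its exponent is sharp. Up to lower-order terms, a firmly nonexpansive denoiser designed for $\A$ can always retain two thirds of the peak signal-to-noise ratio (PSNR), in dB, of an averaged Bayes benchmark (Theorem~\ref{Thm:Upper}). There are deblurring problems on which it can retain no more, although PnP-ADMM with the MMSE denoiser retains all of it (Theorem~\ref{Thm:Lower}). Without adaptation to $\A$, no positive fraction can be guaranteed (Theorem~\ref{Thm:Two}).

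\section{Recovery Theory}

Our main result rests on two assumptions, neither of which restricts $\A$. We write $\rms{\cdot}=(\E\|\cdot\|^2)^{1/2}$, and $C,c>0$ denote absolute constants.

\begin{assumption}\label{As:Prior}
The prior $p_\x$ is supported in $\{\x:\|\x\|\le R\}$ and is not a point mass.
\end{assumption}
\noindent
The prior may be discrete, multimodal, or concentrated on a manifold. For pixel values in $[0,1]$ one can take $R=\sqrt n$, and then $20\log_{10}(R/\rms{\xhat-\x})$ is the usual PSNR.

\begin{assumption}\label{As:Noise}
The noise $\e\sim\mathcal N(\bm 0,\sigma^2\I)$, $\sigma>0$, is independent of $\x$, and $g(\x)=\frac12\|\y-\A\x\|^2$.
\end{assumption}
\noindent
Our benchmark is the error of the best estimator when the signal is attenuated by a factor $r$, averaged over $r$:
\begin{equation}\label{Eq:Benchmark}
\varepsilon(r)\coloneqq\rms{\x-\E[\x\,|\,r\A\x+\e]},\qquad \ebar\coloneqq\int_0^1\varepsilon(r)\,dr\in(0,R].
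\end{equation}
A similar average gives the causal MMSE in~\cite{Guo}. The benchmark is close to the Bayes error $\varepsilon(1)$ whenever that error follows a power law in the noise level. Indeed, if $\varepsilon(r)\le\varepsilon(1)r^{-\beta}$, then $\ebar\le\varepsilon(1)/(1-\beta)$ for $\beta<1$, and $\ebar\le\varepsilon(1)(1+\log(R/\varepsilon(1)))$ for $\beta=1$.

\medskip\noindent
Some averaging is unavoidable. For $n=1$, $\A=1$, and $x=\pm R$ with equal probabilities, $\varepsilon(1)/R$ is exponentially small in $R^2/\sigma^2$. Under~\eqref{Eq:Fix} and~\eqref{Eq:Firm}, however, $y-\widehat x(y)$ is nondecreasing. It therefore keeps one sign on a half-line starting at zero, which forces an error of at least $c\sigma$ when $R\ge\sigma$.

\begin{theorem}\label{Thm:Upper}
Under Assumptions~\ref{As:Prior}--\ref{As:Noise}, for every $\A\in\R^{m\times n}$ and $\gamma>0$ there is a firmly nonexpansive denoiser with the following property. For every $\y$, PnP-ADMM converges to a point $\xhat(\y)$ that does not depend on the initialization, and
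\begin{equation}\label{Eq:Law}
\rms{\xhat-\x}\le C\,R^{1/3}\,\ebar^{2/3}\,\log^{1/3}\!\Big(\frac{2nR}{\ebar}\Big).
\end{equation}
\end{theorem}
\noindent
The bound does not involve the condition number or the rank of $\A$. It controls the whole image, including the components that are measured weakly or not at all and must be inferred through the prior. The two powers come from a trade-off. Shrinking the estimate by a fraction $\eta$ costs a bias of order $\eta R$ and creates slack in~\eqref{Eq:Firm}. We show that this slack suffices to turn a nearly optimal estimator into a solution of~\eqref{Eq:Fix} at a cost of order $\ebar/\sqrt\eta$.

\medskip\noindent
All proofs are in the appendix. That of Theorem~\ref{Thm:Upper} uses the heat-flow transport of Kim and Milman~\cite{Kim}, the splitting of a Gaussian observation into two copies with independent noise~\cite{Leiner}, chaining with mutual information~\cite{Asadi}, and an extension theorem for firmly nonexpansive maps~\cite{Bauschke}. The observation that links them is that the amount by which the heat flow contracts two inputs bounds the divergence between two accurate posterior distributions.

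\section{Comparison on Deblurring}

We now compare nonexpansive denoisers with the MMSE denoiser on explicit problems, under Assumption~\ref{As:Noise}. A \emph{PnP estimator} for $(\A,\D,\gamma)$ is any measurable map that returns a solution of~\eqref{Eq:Fix} for each $\y$. Our lower bounds thus cover PnP-ADMM, PnP-ISTA, and PnP-FISTA, with any architecture and any training procedure.

\begin{theorem}\label{Thm:Lower}
Let $\A$ be any matrix with largest singular value $1$ and another singular value $1/\kappa$, where $\kappa\ge2$. For every $\sigma>0$ there is a prior with $R\le C\kappa^3\sigma$ and $\ebar\le C\sigma\log\kappa$ such that:
\begin{enumerate}
\item[(a)] PnP-ADMM with the MMSE denoiser $\D_\sigma$ and $\gamma=1$ converges from every initialization, and $\rms{\xhat-\x}\le C\sigma$.
\item[(b)] If $\D$ is firmly nonexpansive and $\gamma>0$, or if $\D$ is $1$-Lipschitz and $0<\gamma\le2$, then every PnP estimator has $\rms{\xhat-\x}\ge c\kappa\sigma$.
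\end{enumerate}
\end{theorem}
\noindent
Since $\kappa\sigma=(\kappa^3\sigma)^{1/3}\sigma^{2/3}$, the exponent $2/3$ in~\eqref{Eq:Law} cannot be increased, even for $n=2$. The theorem applies to every invertible blur with condition number $\kappa\ge2$, and gives a gap of at least $20\log_{10}\kappa-C$ dB. The prior makes a strongly blurred coefficient an oscillating Lipschitz function of a well-measured one. The MMSE denoiser exploits this dependence. A nonexpansive denoiser does no better, up to a constant, than inverting the blur on that coefficient.

\medskip\noindent
The denoiser in Theorem~\ref{Thm:Upper} depends on $\A$, while a main attraction of PnP is that one denoiser can be reused across operators. The next result shows that this dependence cannot be removed.

\begin{theorem}\label{Thm:Two}
Let $\A_1=\operatorname{diag}(1,1/\kappa,\dots)$ and $\A_2=\operatorname{diag}(1/\kappa,1,\dots)$ agree in their remaining entries, where $\kappa\ge2$. For every $\sigma>0$ there is a prior with $R\le C\sigma\kappa\log\kappa$, and with $\ebar\le C\sigma\log\kappa$ for both operators, such that:
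\begin{enumerate}
\item[(a)] For both operators, PnP-ADMM with $\D_\sigma$ and $\gamma=1$ converges from every initialization, and $\rms{\xhat-\x}\le C\sigma$.
\item[(b)] If $\D$ is firmly nonexpansive, $\gamma>0$, and $\xhat_i$ is a PnP estimator for $(\A_i,\D,\gamma)$, then $\max_{i=1,2}\rms{\xhat_i-\x}\ge c\sigma\kappa/\sqrt{\log\kappa}$.
\end{enumerate}
\end{theorem}
\noindent
The error in (b) is within a factor $C\log^{3/2}\kappa$ of the error $R$ achieved by ignoring the data. Horizontal and vertical blurs of periodic $2\times2$ images with the kernel $\frac12(1+1/\kappa,\,1-1/\kappa)$ have the required form in the Fourier basis. Table~\ref{Tab:Summary} collects the three results.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Denoiser & Error & Fraction of PSNR retained\\
\midrule
MMSE, on the priors of Theorems~\ref{Thm:Lower} and~\ref{Thm:Two} & $\sigma$ & $1$\\
Firmly nonexpansive, designed for $\A$ (worst case) & $R^{1/3}\ebar^{2/3}$ & $2/3$\\
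Firmly nonexpansive, shared by two blurs (worst case) & $R$ & $0$\\
\bottomrule
\end{tabular}
\caption{\small Root mean squared errors, up to constants and logarithmic factors.}
\label{Tab:Summary}
\end{table}

\section{Conclusion}

We have identified the worst-case exponent for the accuracy of PnP-ADMM with firmly nonexpansive denoisers. The loss can be polynomial, so the kind of advantage reported for expansive denoisers in~\cite{Park} cannot always be removed by better training. With a denoiser designed for the operator, the loss never exceeds one third of the benchmark PSNR to leading order. Our upper bound is an existence result. We do not know whether its denoiser can be taken to be the proximal operator of a convex function, or whether the logarithm is needed. Our lower bounds use synthetic priors and do not determine the size of the gap for natural images.

\appendix
\section{Appendix}

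By rescaling $\x$ and $\y$ we take $\sigma=1$ throughout. The symbol $\Delta$ denotes the difference between the values of a quantity at two inputs. For a map $f:\R^m\to\R^n$, put
$$Q_f(\y,\y')\coloneqq\ip{\Delta\y}{\A\Delta f}-\|\A\Delta f\|^2 .$$
This expression is symmetric in $(\y,\y')$, concave in $f$, and at most $\|\Delta\y\|^2/4$. To prove Theorem~\ref{Thm:Upper}, we build an accurate estimator $f$ with $Q_f\ge0$ and then realize it by a denoiser.

\subsection{Three lemmas}

The posterior of $\x$ given $r\A\x+\e=\xib$ is
$$\nu_r(d\x\,|\,\xib)\propto\exp\big(r\ip{\xib}{\A\x}-r^2\|\A\x\|^2/2\big)\,p_\x(d\x).$$
By Assumption~\ref{As:Prior}, its mean $\mu_r(\xib)$ is smooth, bounded by $R$, and Lipschitz in $\xib$ uniformly in $r\in[0,1]$. For an orthogonal projection $\Pbm$, let $\varepsilon_\Pbm(r)\coloneqq\rms{\Pbm(\x-\mu_r(r\A\x+\e))}$. It is nonincreasing in $r$, because a weaker observation can be simulated from a stronger one. Finally, let
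$$\y^\pm\coloneqq\A\x+\sqrt2\,\n^\pm,$$
where $\x,\n^+,\n^-$ are independent and $\n^\pm$ are standard Gaussian.

\begin{lemma}\label{Lem:Flow}
For each $s\in(0,1/2]$ there are a continuous map $v_s:\R^m\to\R^n$ with $\|v_s\|\le R$, and distributions $\pi_s(\y,\omega)$ on the ball of radius $R$ depending on an independent random variable $\omega$, such that
\begin{equation}\label{Eq:KL}
\E_\omega\,\KL\big(\pi_s(\y',\omega)\,\|\,\pi_s(\y,\omega)\big)\le4s^2\,Q_{v_s}(\y,\y')\quad\text{for all }\y,\y'.
\end{equation}
The mean of $\pi_s(\y,\omega)$ is continuous in $\y$. A sample $\xtil\sim\pi_s(\y^+,\omega)$ satisfies, for every $\Pbm$,
\begin{equation}\label{Eq:Acc}
\rms{\Pbm(\xtil-\x)}\le\tfrac94\,\varepsilon_\Pbm(s/4).
\end{equation}
\end{lemma}

\begin{proof}
Let $\w$ be standard Gaussian. Solve, backward on $[s/2,s]$,
$$\frac{d\xib_r}{dr}=\A\mu_r(\xib_r),\qquad \xib_s=s\y+\sqrt{1-2s^2}\,\w .$$
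Let $\omega=(\w,r)$ with $r$ independent and uniform on $[s/2,s]$, and define
$$\pi_s(\y,\omega)\coloneqq\nu_r(\cdot\,|\,\xib_r),\qquad v_s(\y)\coloneqq\frac1{2s}\,\E_\w\int_{s/2}^s\mu_r(\xib_r)\,dr .$$
The continuity claims follow from that of the flow.

Run the flow from $\y$ and $\y'$ with the same $\w$. The sum of the two divergences between $\nu_r(\cdot|\xib_r)$ and $\nu_r(\cdot|\xib_r')$ equals $r\ip{\Delta\xib_r}{\A\Delta\mu_r}=\frac r2\frac{d}{dr}\|\Delta\xib_r\|^2$. With $\dbm\coloneqq\Delta\xib_s-\Delta\xib_{s/2}$ and $\Delta\xib_s=s\Delta\y$, this gives
$$\frac2s\int_{s/2}^s\KL\big(\nu_r(\cdot|\xib_r')\,\|\,\nu_r(\cdot|\xib_r)\big)\,dr\le\|\Delta\xib_s\|^2-\|\Delta\xib_{s/2}\|^2=2s\ip{\Delta\y}{\dbm}-\|\dbm\|^2 .$$
Since $\E_\w\dbm=2s\A\Delta v_s$, Jensen's inequality yields~\eqref{Eq:KL}.

Now take $\y=\y^+$, so that $(\x,\xib_s)$ has the law of $(\x,s\A\x+\e)$. The laws of $r\A\x+\e$ solve the continuity equation with the bounded Lipschitz velocity $\A\mu_r$. By uniqueness for that equation, $\xib_r$ has the law of $r\A\x+\e$. Hence, for each fixed $r$, the pair $(\xtil,\xib_r)$ has the law of $(\x,r\A\x+\e)$.

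To compare $\xtil$ with $\x$, we follow a smoothed estimator along the flow. Put $s_0=s/4$ and $\rho=s_0/r\in[1/4,1/2]$. Let $U_\rho F(\xib)\coloneqq\E F(\rho\xib+\sqrt{1-\rho^2}\,\n)$ with $\n$ standard Gaussian, and set $\phi_r\coloneqq U_\rho\mu_{s_0}$. With $F_\x(\e)\coloneqq\mu_{s_0}(s_0\A\x+\e)-\x$, we have
\begin{equation}\label{Eq:OU}
\phi_r(r\A\x+\e)=\x+U_\rho F_\x(\e).
\end{equation}
The operator $U_\rho$ multiplies Hermite components of degree $k$ by $\rho^k$, and $k\rho^{k-1}\le1$ for $\rho\le1/2$. Therefore both $\Pbm U_\rho F_\x(\e)$ and $\Pbm\,\partial_\rho U_\rho F_\x(\e)$ have $L^2$ norm at most $\varepsilon_\Pbm(s_0)$. The first bound gives
\begin{equation}\label{Eq:Ends}
\rms{\Pbm(\phi_s(\xib_s)-\x)}\le\varepsilon_\Pbm(s_0),\qquad\rms{\Pbm(\phi_r(\xib_r)-\xtil)}\le\varepsilon_\Pbm(s_0).
\end{equation}
Next, differentiate~\eqref{Eq:OU} in $r$ and condition on $r\A\x+\e=\xib$:
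$$\partial_r\phi_r(\xib)+\nabla\phi_r(\xib)\,\A\mu_r(\xib)=\frac{d\rho}{dr}\,\E\big[\partial_\rho U_\rho F_\x(\e)\,\big|\,r\A\x+\e=\xib\big].$$
At $\xib=\xib_r$ the left side is $\frac d{dr}\phi_r(\xib_r)$. The second bound thus gives $\rms{\Pbm\frac d{dr}\phi_r(\xib_r)}\le|d\rho/dr|\,\varepsilon_\Pbm(s_0)$. By integration, $\rms{\Pbm(\phi_r(\xib_r)-\phi_s(\xib_s))}\le\varepsilon_\Pbm(s_0)/4$. Together with~\eqref{Eq:Ends}, this proves~\eqref{Eq:Acc}.
\end{proof}

\noindent
In the next lemma, a \emph{coupling} is any joint distribution of two copies of $(\x,\n^+,\n^-)$. The second copy is marked by primes.

\begin{lemma}\label{Lem:Chain}
There are continuous maps $v,f:\R^m\to\R^n$ bounded by $R$, and numbers $\Lambda_\Pbm\ge0$, with the following properties. For mutually orthogonal projections, $\sum_j\Lambda_{\Pbm_j}^2\le(16\ebar)^2$. For every $\Pbm$, we have $\rms{\Pbm(f(\y^+)-\x)}\le\frac92\Lambda_\Pbm$. For every coupling, $q\coloneqq\E\,Q_v(\y^+,\y^{+\prime})$ is nonnegative and
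\begin{equation}\label{Eq:Chain}
\E\ip{\n^-}{\A\Pbm f(\y^{+\prime})}\le18\,\|\A\Pbm\|\,\Lambda_\Pbm\sqrt q .
\end{equation}
\end{lemma}

\begin{proof}
For $k\ge1$ let $s_k=2^{-k}$, and define
$$\Lambda\coloneqq\sum_ks_k\varepsilon(s_k/8),\qquad \lambda_k\coloneqq\frac{s_k\varepsilon(s_k/8)}{\Lambda}>0,\qquad\Lambda_\Pbm^2\coloneqq\sum_k\frac{s_k^2\,\varepsilon_\Pbm(s_k/8)^2}{\lambda_k}.$$
Monotonicity of $\varepsilon$ gives $\Lambda\le16\ebar$, and $\sum_j\varepsilon_{\Pbm_j}^2\le\varepsilon^2$ gives $\sum_j\Lambda_{\Pbm_j}^2\le\Lambda^2$. Let $v\coloneqq\sum_k\lambda_k(v_{s_k}+v_{s_{k+1}})/2$, and let $f(\y)$ be the mean of $\pi_{1/2}(\y,\omega)$ averaged over $\omega$. The error bound for $f$ follows from~\eqref{Eq:Acc}, Jensen's inequality, and $\varepsilon_\Pbm(1/8)\le\varepsilon_\Pbm(1/16)\le2\Lambda_\Pbm$.

Fix a coupling and let $q_k\coloneqq\frac12\E(Q_{v_{s_k}}+Q_{v_{s_{k+1}}})(\y^+,\y^{+\prime})$. These numbers are nonnegative by~\eqref{Eq:KL} and bounded in $k$, and concavity gives $\sum_k\lambda_kq_k\le q$. Draw independent $\omega_k$ and conditionally independent samples $\xtil_k\sim\pi_{s_k}(\y^{+\prime},\omega_k)$. Since $\n^-$ is independent of $(\y^+,\omega_k,\omega_{k+1})$, the mutual information satisfies
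$$I(\n^-;\xtil_k,\xtil_{k+1})\le I(\n^-,\y^{+\prime};\xtil_k,\xtil_{k+1}\,|\,\y^+,\omega_k,\omega_{k+1})\le\sum_{i=k}^{k+1}\E\,\KL\big(\pi_{s_i}(\y^{+\prime},\omega_i)\,\|\,\pi_{s_i}(\y^+,\omega_i)\big).$$
The last step holds because replacing the conditional output law by any other law can only increase the average divergence. By~\eqref{Eq:KL}, the right side is at most $8s_k^2q_k$.

A distribution with mean $\bm m$ has divergence at least $\|\bm m\|^2/2$ from the standard Gaussian. Hence $\rms{\E[\n^-|\xtil_k,\xtil_{k+1}]}\le4s_k\sqrt{q_k}$. Also, \eqref{Eq:Acc} applied to the primed copy gives $\rms{\Pbm(\xtil_k-\xtil_{k+1})}\le\frac92\varepsilon_\Pbm(s_k/8)$. It follows that
$$\E\ip{\n^-}{\A\Pbm(\xtil_k-\xtil_{k+1})}\le18\|\A\Pbm\|\,s_k\varepsilon_\Pbm(s_k/8)\sqrt{q_k},\qquad|\E\ip{\n^-}{\A\Pbm\xtil_k}|\le4s_k\sqrt{q_k}\,\|\A\|R\to0 .$$
The left side of~\eqref{Eq:Chain} equals $\E\ip{\n^-}{\A\Pbm\xtil_1}$. Summing over $k$ and applying the Cauchy--Schwarz inequality with weights $\lambda_k$ completes the proof.
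\end{proof}

\noindent
The third lemma turns an averaged, approximate form of~\eqref{Eq:Firm} into the exact one.

\begin{lemma}\label{Lem:Round}
Let $\ubm$ be an integrable random vector in $\R^d$, let $K\subset\R^d$ be compact and convex, and let $V:\R^d\to K$ be continuous. Suppose that for some $\delta>0$ and every coupling of two copies of $\ubm$,
$$\E\big[\ip{\Delta\ubm}{\Delta V}-\|\Delta V\|^2\big]\ge-\delta .$$
Then there is a firmly nonexpansive $F:\R^d\to K$ with $\rms{F(\ubm)-V(\ubm)}^2\le4\delta$.
\end{lemma}

\begin{proof}
The cost $\chi(\ubm,\ubm')=\ip{\Delta\ubm}{\Delta V}-\|\Delta V\|^2$ is continuous, symmetric, and of linear growth. Kantorovich duality~\cite[Theorem 5.10]{Villani} states that the least expected cost over couplings is the supremum of $\E[\varphi(\ubm)+\psi(\ubm)]$ over real-valued integrable functions with $\varphi(\ubm)+\psi(\ubm')\le\chi(\ubm,\ubm')$ everywhere. Choose a pair with value at least $-2\delta$ and put $\zeta=-(\varphi+\psi)/2$. Then $\chi(\ubm,\ubm')+\zeta(\ubm)+\zeta(\ubm')\ge0$ and $\E\zeta(\ubm)\le\delta$. Taking $\ubm'=\ubm$ shows that $\zeta\ge0$.

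Let $H$ be a Hilbert space with an orthonormal family $(\iota_\ubm)_{\ubm\in\R^d}$. The last inequality for $\chi$ says that
$$\big(\ubm,\,2\sqrt{\zeta(\ubm)}\,\iota_\ubm\big)\mapsto\big(V(\ubm),\,\sqrt{\zeta(\ubm)}\,\iota_\ubm\big)$$
is firmly nonexpansive on a subset of $\R^d\oplus H$. A firmly nonexpansive map on a subset of a Hilbert space has a firmly nonexpansive extension to the whole space, with range in the closed convex hull of the original range~\cite{Bauschke}. Let $F(\ubm)$ be the first component of this extension at $(\ubm,0)$. Then $F$ is firmly nonexpansive and takes values in $K$. Since the extension is $1$-Lipschitz, $\|F(\ubm)-V(\ubm)\|\le2\sqrt{\zeta(\ubm)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Upper}}

Set
$$\alpha\coloneqq\ebar^2/R^3,\qquad B\coloneqq1+\big\lceil\log_2(\sqrt n\,R^3/\ebar^3)\big\rceil,\qquad\eta\coloneqq\big(\ebar/(BR)\big)^{2/3}\le1 .$$
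It suffices to achieve error $C(BR\ebar^2)^{1/3}$. If $B\ebar^2>R^2$, the denoiser $\D\equiv\bm 0$ does so. We therefore assume $B\ebar^2\le R^2$.

In Steps 1 and 2 we suppose that $\A^\T\A\succeq\alpha^2\I$, and we use $\ebar$ only as an upper bound on the integral in~\eqref{Eq:Benchmark}. For $1\le j\le B$, let $a_j=2^j\alpha$ and let $\Pbm_j$ project onto the right singular vectors with singular values in $[a_j/2,a_j)$. Let $\Pbm_0$ project onto the remaining ones, whose singular values are at least $\sqrt n/\ebar$. The ranges of the matrices $\A\Pbm_j$ are mutually orthogonal.

\medskip\noindent
\emph{Step 1: one band.} Fix $j\ge1$ and take $v,f$ from Lemma~\ref{Lem:Chain}. We apply Lemma~\ref{Lem:Round} to
$$\ubm=(\sqrt\eta\,\y^+,\ \y^-),\qquad V=\big(\sqrt\eta\,\A v(\y^+),\ (1-\eta)\bm t\big),\qquad\bm t\coloneqq\A\Pbm_jf(\y^+),$$
with $K=\{(\sqrt\eta\A\z,\A\Pbm_j\z'):\|\z\|,\|\z'\|\le R\}$. Any coupling of $\ubm$ extends to a coupling of $(\x,\n^+,\n^-)$ by sampling from the conditional laws. Since $\ip{\A\Delta\x}{\Delta\bm t}=\ip{\A\Pbm_j\Delta\x}{\Delta\bm t}$, we have
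$$\E\big[\ip{\Delta\ubm}{\Delta V}-\|\Delta V\|^2\big]=\eta q+(1-\eta)\,\E\Big[\eta\|\Delta\bm t\|^2+\ip{\Delta(\A\Pbm_j\x-\bm t)}{\Delta\bm t}+\sqrt2\,\ip{\Delta\n^-}{\Delta\bm t}\Big].$$
By Lemma~\ref{Lem:Chain}, the expectation of the middle term is at least $-9a_j\Lambda_{\Pbm_j}\rms{\Delta\bm t}$. Within each copy, $\n^-$ is independent of $\bm t$. Hence~\eqref{Eq:Chain}, applied to the coupling and to its reversal, gives
$$\E\ip{\Delta\n^-}{\Delta\bm t}=-\E\ip{\n^-}{\bm t'}-\E\ip{\n^{-\prime}}{\bm t}\ge-36\,a_j\Lambda_{\Pbm_j}\sqrt q .$$
Minimizing over $\sqrt q$ and $\rms{\Delta\bm t}$ shows that Lemma~\ref{Lem:Round} applies with $\delta_j=700\,a_j^2(\Lambda_{\Pbm_j}^2+\ebar^2/B)/\eta$.

Write the resulting map as $(\sqrt\eta\A v_j,\A f_j)$. Here $v_j,f_j$ are continuous functions of $(\y^+,\y^-)$, bounded by $R$, with $f_j=\Pbm_jf_j$. They satisfy
\begin{gather}
\eta\ip{\Delta\y^+}{\A\Delta v_j}+\ip{\Delta\y^-}{\A\Delta f_j}\ge\eta\|\A\Delta v_j\|^2+\|\A\Delta f_j\|^2,\label{Eq:BandFirm}\\
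\rms{f_j-(1-\eta)\Pbm_jf(\y^+)}^2\le16\,\delta_j/a_j^2.\label{Eq:BandErr}
\end{gather}

\medskip\noindent
\emph{Step 2: all bands.} Let $\w$ be an independent standard Gaussian vector. The triple $(\x,\y+\w,\y-\w)$ has the law of $(\x,\y^+,\y^-)$, and we evaluate $v_j,f_j$ at $(\y+\w,\y-\w)$. Define $f_0(\y)$ by letting $\A f_0(\y)$ be the projection of $\y$ onto the convex set $\{\A\Pbm_0\z:\|\z\|\le R\}$. Then $Q_{f_0}\ge0$. Only the component of $\y$ in the range of $\A\Pbm_0$ affects this projection, so $\rms{\A(f_0-\Pbm_0\x)}\le\sqrt n$ and $\rms{f_0-\Pbm_0\x}\le\ebar$. Put
$$S\coloneqq\sum_{j=0}^Bf_j,\qquad\xhat\coloneqq\frac{S+\eta\sum_{j=1}^Bv_j}{1+B\eta}.$$
For fixed $\w$ we have $\Delta\y^\pm=\Delta\y$. Summing~\eqref{Eq:BandFirm} and $Q_{f_0}\ge0$, and using the orthogonality of the bands, gives $Q_S+\eta\sum_jQ_{v_j}\ge0$. By concavity, $Q_\xhat\ge0$ for every $\w$. By~\eqref{Eq:BandErr} and Lemma~\ref{Lem:Chain},
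$$\rms{\xhat-\x}\le\rms{S-\x}+2B\eta R\le C\ebar/\sqrt\eta+3B\eta R\le C(BR\ebar^2)^{1/3},$$
where the expectation includes $\w$. Fix a value of $\w$ for which this bound holds. Note also that $\|\xhat\|\le\sqrt{B+1}\,R$, so that $\|\xhat-\x\|^2\le6BR^2$ for all inputs.

\medskip\noindent
\emph{Step 3: arbitrary $\A$.} Append the fictitious measurements $\y_0=\alpha\x+\e_0$, with $\e_0$ independent and standard Gaussian. This does not increase $\varepsilon(r)$, so Steps 1 and 2 apply to the stacked matrix and give an estimator $\xhat(\y,\y_0)$. By Pinsker's inequality, the laws of $(\x,\y,\y_0)$ and $(\x,\y,\e_0)$ are within $\alpha R/2$ in total variation. Replacing $\y_0$ by $\e_0$ therefore adds at most $3B\ebar^2\le3(BR\ebar^2)^{2/3}$ to the mean squared error. Fixing a suitable value of $\e_0$ gives a function $\xhat(\y)$ that satisfies~\eqref{Eq:Law}. With $\bbm(\y)\coloneqq\A^\T(\y-\A\xhat(\y))$, the inequality $Q_\xhat\ge0$ for the stacked matrix becomes
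\begin{equation}\label{Eq:Strong}
\ip{\Delta\bbm}{\Delta\xhat}\ge\alpha^2\|\Delta\xhat\|^2 .
\end{equation}

\medskip\noindent
\emph{Step 4: the denoiser.} By~\eqref{Eq:Strong}, the pairs $(\xhat(\y),\bbm(\y)-\alpha^2\xhat(\y))$ form a monotone set. Extend it to a maximal monotone operator and add $\alpha^2\I$. The result $\mathsf M$ is maximal and strongly monotone, so $\D\coloneqq(\I+\gamma\mathsf M)^{-1}$ is defined on $\R^n$ and firmly nonexpansive. Since $-\nabla g(\xhat(\y))=\bbm(\y)\in\mathsf M(\xhat(\y))$, the point $\xhat(\y)$ is the unique zero of $\nabla g+\mathsf M$. In terms of $\ubm^k=\x^k+\sbm^{k-1}$, PnP-ADMM is the Douglas--Rachford iteration
\begin{equation}\label{Eq:DR}
\ubm^{k+1}=\ubm^k-\D(\ubm^k)+\prox_{\gamma g}\big(2\D(\ubm^k)-\ubm^k\big).
\end{equation}
For two maximal monotone operators on $\R^n$ whose sum has a zero, this iteration converges and $\D(\ubm^k)$ tends to a zero of the sum~\cite{Eckstein}. Hence $\x^k,\z^k\to\xhat(\y)$. \qed

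\subsection{Proof of Theorems~\ref{Thm:Lower}(a) and~\ref{Thm:Two}(a)}

Let $a=1/\kappa$. We work in singular-vector coordinates, ordered so that $y_1=x_1+e_1$ and $y_2=ax_2+e_2$. Let $\theta=1/20$, and let $w$ be the $2T$-periodic function equal to $\theta(T/2-|t|)$ on $[-T,T]$. It is $\theta$-Lipschitz and satisfies $w(t+T)=-w(t)$. Both priors lie in the plane of the first two coordinates and are given by
$$\x(t)=t\,\dbm+w(t)\,\dbm^\perp,\qquad t\text{ uniform on }[0,MT],$$
with the following parameters, where $C_0$ is a large absolute constant:
\begin{align*}
&\text{Theorem~\ref{Thm:Lower}:}&&\dbm=(1,0),&&\dbm^\perp=(0,1),&&T=320\kappa,&&M=2\lceil\kappa^2\rceil;\\
&\text{Theorem~\ref{Thm:Two}:}&&\dbm=(1,1)/\sqrt2,&&\dbm^\perp=(1,-1)/\sqrt2,&&T=\kappa,&&M=4\lceil C_0\log\kappa\rceil .
\end{align*}
We may take $R=2MT$. On either curve, $\x$ is a $2$-Lipschitz function of $x_1$. Thus $\varepsilon(r)\le\min(R,2/r)$ and $\ebar\le C\log\kappa$. In this subsection we use only that $w$ is $\theta$-Lipschitz, so the case of $\A_2$ follows by exchanging the two coordinates.

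\medskip\noindent
\emph{Convergence.} Let $\A^\T\A=\operatorname{diag}(a_i^2)$ and $\D=\D_\sigma$. With $\gamma=1$, iteration~\eqref{Eq:DR} reads
$$u_i^{k+1}=\frac{a_i^2u_i^k+(1-a_i^2)\,[\D(\ubm^k)]_i+[\A^\T\y]_i}{1+a_i^2}.$$
For $i\ne2$ the middle term vanishes, so $u_i^k$ converges. The denoiser is bounded and depends only on $(u_1,u_2)$, so $u_2^k$ is bounded and satisfies a recursion $u_2^{k+1}=\Phi(u_1^k,u_2^k)$. The function $\Phi$ is real analytic. It is nondecreasing in $u_2$, because $\partial_2[\D]_2$ is a posterior variance. The zeros of $u\mapsto\Phi(u_1^\infty,u)-u$ are isolated, since this analytic function is unbounded.

If $u_2^k$ did not converge, we could choose $\tau$ strictly between its lower and upper limits with $\Phi(u_1^\infty,\tau)\neq\tau$. Suppose $\Phi(u_1^\infty,\tau)>\tau$, the other case being symmetric. For large $k$, $u_2^k\ge\tau$ then implies $u_2^{k+1}>\tau$, which contradicts the choice of $\tau$. Hence $\ubm^k$ converges to some $\ubm$, and $\xhat=\D(\ubm)$ satisfies~\eqref{Eq:Fix}.

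\medskip\noindent
\emph{Accuracy.} From now on we keep only the first two coordinates. Let $\x=\x(t)$ be the true signal, $\vbm=\xhat-\x$, and $E=1+|e_1|+|e_2|$. The fixed-point equation gives
\begin{equation}\label{Eq:Ux}
\ubm-\x=\big(e_1,\ (1-a^2)v_2+ae_2\big).
\end{equation}
Let $h$ be the distance from $\ubm$ to the curve. Let $t'$ have the posterior density $Z^{-1}\exp(-\|\x(t')-\ubm\|^2/2)$ on $[0,MT]$, so that $\xhat=\E\x(t')$, and put $\rho^2=\E\|\x(t')-\ubm\|^2$. Integrating over an interval of length $1/2$ next to the nearest point gives $Z\ge\frac12\exp(-(h+1)^2/2)$. The differential entropy of $t'$ equals $\rho^2/2+\log Z$. It is at most $\frac12\log(2\pi e\rho^2)$, because $t'$ has variance at most $\rho^2$. Thus $\rho^2\le(h+1)^2+\log(8\pi e\rho^2)$, and $\log\rho\le\rho-1$ yields $\rho\le h+4$.

Using $\|\xhat-\ubm\|\le\rho$ and $h\le\|\ubm-\x\|\le|v_2|+E$, we obtain
\begin{equation}\label{Eq:V}
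|v_1|\le h+CE,\qquad|\ip{\vbm}{\dbm^\perp}|\le\theta\,\E|t'-t|\le\theta(\rho+\|\ubm-\x\|)\le2\theta|v_2|+CE .
\end{equation}
For the first curve, $\ip{\vbm}{\dbm^\perp}=v_2$, so $\|\vbm\|\le CE$.

For the second curve, $\ip{\vbm}{\dbm}=\sqrt2v_2+\ip{\vbm}{\dbm^\perp}$. The parameter $t^*=t+\frac12(1-a^2)\ip{\vbm}{\dbm}$ lies between $t$ and $\E t'$, hence in $[0,MT]$. By~\eqref{Eq:V}, the vector $\x(t^*)-\x$ is within $2\theta|v_2|+CE$ of $(1-a^2)v_2(\frac12,\frac12)$. Comparing with~\eqref{Eq:Ux} gives $h\le(1/\sqrt2+2\theta)|v_2|+CE$. Therefore
$$|v_2|\le|v_1|+\sqrt2\,|\ip{\vbm}{\dbm^\perp}|\le\big(1/\sqrt2+2\theta+2\sqrt2\,\theta\big)|v_2|+CE\le0.95\,|v_2|+CE,$$
and again $\|\vbm\|\le CE$. Taking $L^2$ norms proves both claims. \qed

\subsection{Proof of Theorem~\ref{Thm:Lower}(b)}

Let $N(\y)=\y-\A\xhat(\y)$ and $\bbm=\A^\T N$. By~\eqref{Eq:Fix}, a firmly nonexpansive denoiser gives $\ip{\Delta\bbm}{\Delta\xhat}\ge0$, and a $1$-Lipschitz denoiser gives $\ip{\Delta\bbm}{\Delta\xhat}\ge-\frac\gamma2\|\Delta\bbm\|^2$. As $\|\A\|=1$, under either hypothesis
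\begin{equation}\label{Eq:Mono}
\ip{\Delta N}{\Delta\y}=\|\Delta N\|^2+\ip{\Delta\bbm}{\Delta\xhat}\ge0 .
\end{equation}

Fix $t\in[0,T/4]$ and a noise vector $\e$ with $e_2\in[-2,-1]$. Then $aw(t)\in[4,8]$, so $\tau\coloneqq aw(t)+e_2\in[2,7]$. For $0\le k<M$, consider the signal $\x(t+kT)$ with the noise obtained from $\e$ by replacing $e_2$ with $(-1)^ke_2$. Let $\vbm^k$ be the resulting reconstruction error. The data at step $k+1$ minus the data at step $k$ equal $(T,-2(-1)^k\tau,0,\dots,0)$, so~\eqref{Eq:Mono} becomes
$$T(v_1^k-v_1^{k+1})+4\tau e_2-2(-1)^k\tau a\,(v_2^k-v_2^{k+1})\ge0 .$$
Consequently,
$$8\le T(v_1^k-v_1^{k+1})+14a\big(\|\vbm^k\|+\|\vbm^{k+1}\|\big).$$
Sum over $i\le k<i+M/2$, and then average over $0\le i<M/2$. The first term telescopes. Writing $\bar v=M^{-1}\sum_k\|\vbm^k\|$, we get $4M\le(2T+28aM)\bar v$, and hence $\bar v\ge\kappa/87$.

The $M$ maps that send $(t,\e)$ to the $k$th signal and noise preserve measure and have essentially disjoint images. These images have total probability $\frac14\Pr(-2\le e_2\le-1)$. Integrating the bound on $\bar v$ gives $\E\|\xhat-\x\|\ge c\kappa$. \qed

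\subsection{Proof of Theorem~\ref{Thm:Two}(b)}

Let $c_0$ be a small absolute constant, which is chosen before $C_0$. Fix $t\in[0,T/4]$ and a noise vector $\e^+$ whose first two entries lie in $[1,2]$. Let $\e^-$ be obtained by changing the signs of these two entries. Consider the $4M$ reconstructions given by the two operators, the two noise vectors, and the signals $\x(t+kT)$ with $0\le k<M$. We claim that at least one of them has error larger than $c_0T$. Integrating over $(t,\e^+)$ then shows that the two mean squared errors sum to at least $cT^2/M$, which proves the theorem.

Suppose that all $4M$ errors are at most $c_0T$. Any two of the reconstructions satisfy $\ip{\Delta\bbm}{\Delta\xhat}\ge0$, where $\bbm=\A_i^\T(\y-\A_i\xhat)$, because they solve~\eqref{Eq:Fix} with the same $\D$ and $\gamma$. Beyond the second coordinate, they share the operator and the data, so those coordinates make a nonpositive contribution. The inequality therefore holds for the first two coordinates alone.

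Let $(\Delta_1,\Delta_2)$ be any reconstruction at index $k+1$ minus any reconstruction at index $k$. The corresponding difference of signals is
$$\big(T-2(-1)^kw(t),\ T+2(-1)^kw(t)\big)/\sqrt2,\qquad w(t)\in[T/80,T/40].$$
For small $c_0$, it follows that $\Delta_1,\Delta_2>0$, that $\Delta_2/\Delta_1\ge1.04$ for even $k$, and that $\Delta_1/\Delta_2\ge1.04$ for odd $k$.

Fix one of the two noise vectors, call it $\e$, and put $\delta=c_0a$. At index $k$, the vector $(b_1,b_2)-a(e_1,e_2)$ has the form $(\alpha_k,*)$ for $\A_1$ and $(*,\beta_k)$ for $\A_2$. Here $|*|\le a^2c_0T=\delta$ and $|\alpha_k|,|\beta_k|\le3\kappa$. Comparing one operator at index $k$ with the other at index $k+1$ gives
\begin{equation}\label{Eq:Cross}
(\alpha_{k+1}+\delta)\Delta_1\ge(\beta_k-\delta)\Delta_2,\qquad(\beta_{k+1}+\delta)\Delta_2\ge(\alpha_k-\delta)\Delta_1,
\end{equation}
each with its own $(\Delta_1,\Delta_2)$.

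Let $\zeta_k=\beta_k$ for even $k$ and $\zeta_k=\alpha_k$ for odd $k$. By~\eqref{Eq:Cross}, $\zeta_k\ge102\delta$ implies $\zeta_{k+1}\ge1.04(\zeta_k-\delta)-\delta\ge1.02\,\zeta_k$. Similarly, let $\zeta_k'=-\alpha_k$ for even $k$ and $\zeta'_k=-\beta_k$ for odd $k$. Then $\zeta'_k\ge102\delta$ implies $\zeta'_{k-1}\ge1.02\,\zeta'_k$. Choose $C_0$ so that $1.02^{M/2-2}\cdot102\delta>3\kappa$. At the even index $k=M/2$, the bound $3\kappa$ then forces
$$\alpha_k>-102\delta\qquad\text{and}\qquad\alpha_{k+1}<102\delta$$
for both noise vectors.

Finally, use $\A_1$ with noise $\e^+$ at index $k$ and with noise $\e^-$ at index $k+1$. Both $b_1$ and $b_2$ exceed $a-102\delta$ in the first case and are below $-a+102\delta$ in the second. If $c_0<1/102$, both therefore decrease, while $\Delta_1,\Delta_2>0$. This contradicts $\ip{\Delta\bbm}{\Delta\xhat}\ge0$ and proves the claim. \qed

\end{document}
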